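# MINIMAX UNIFORM CONVERGENCE RATES FOR SUPER SMOOTH DENSITIES FROM REPEATED MEASUREMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to powers of $\log n$, the minimax sup-norm rate for a super smooth density in the classical measurement error model with $N\ge2$ repeated measurements. The density may be that of the error-free variable or of any one error. The errors are independent and centered, and their unknown laws may be asymmetric and different. We assume finite variances, and characteristic functions that are bounded away from zero on $[-1,1]$ and obey ordinary or super smooth lower bounds outside small sets, so that zeros are allowed. One estimator, which needs no bandwidth, attains the rate. Under the assumptions of Kurisu and Otsu (2022a), the rate is the same as if the other distributions were known. For two measurements and normal-type tails with equal variances, it improves their $n^{-1/10}$ to $n^{-1/3}$. If the target characteristic function has no lower bound outside $[-1,1]$, not knowing the errors can cost a power of $n$, and we find the exact exponent.

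## 1. Introduction

This paper asks how accurately a super smooth density can be recovered, in the uniform norm, from repeated measurements with unknown error distributions. Kotlarski (1967) showed that two measurements suffice for identification. Li and Vuong (1998, hereafter LV) turned his identity into an estimator, and Comte and Kappus (2015, hereafter CK) regularized it and bounded its $L_2$ risk. Such estimators serve as a first step in errors-in-variables regression (Li, 2002) and in auction models (Krasnokutskaya, 2011), so their uniform rates matter beyond density estimation.

Kurisu and Otsu (2022a, hereafter KO) derived uniform rates for the LV and CK estimators. They assume two measurements, identically distributed errors, $2+\eta$ moments, and nonvanishing characteristic functions with matching upper and lower bounds. Kurisu and Otsu (2022b) obtained faster rates by linearization. Chen and Zhang (2025) sharpened KO's rates under the same assumptions and proposed further estimators based on a variant of Kotlarski's identity. To our knowledge, none of these rates has been shown to be optimal for a super smooth density. In a different framework, Capitao-Miniconi, Gassiat and Lehéricy (2024) allow arbitrary zeros when the error-free variable has light tails. Their rates are logarithmic, and are minimax for compactly supported signals.

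We replace every rate for a super smooth density in KO's Theorems 2–5 by the minimax rate, up to a power of $\log n$. We do so in a larger model, with any fixed number $N\ge2$ of measurements, different error laws, second moments only, and characteristic functions that may have zeros outside $[-1,1]$. The first two extensions and the treatment of zeros are suggested in KO's Footnote 1 and Remark 4.

We also let the upper and lower bounds on the target characteristic function differ. The rate is then given by an explicit min–max formula, which shows when ignorance of the other distributions is costly. It costs at most logarithmic factors when the two bounds match. Without a lower bound outside $[-1,1]$, it can cost a power of $n$, even for errors with normal-type tails.

Estimators of LV type integrate along a line in the frequency domain. Ours uses the LV estimator only near the origin, and reaches each higher frequency through a tree of algebraic identities chosen from the data. Several ingredients are borrowed. The identities come from the functional equation behind Kotlarski's lemma, which Neumann (2007) and Evdokimov and White (2012) used for identification in the presence of zeros. Learning the errors from differences of measurements appears in Delaigle, Hall and Meister (2008) and Evdokimov (2010). Discarding frequencies with small estimated denominators goes back to Neumann (1997). Our lower bounds use the weighted $\chi^2$ technique of Fan (1991) and Butucea and Tsybakov (2008), applied to a new perturbation that changes all the latent distributions at once.

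Section 2 states the results. Section 2.1 gives explicit rates and comparisons, and Section 2.2 presents the oracle inequality behind the upper bound. Section 3 lists what remains open. The proofs are in the appendices.

## 2. Main result

We observe $n$ independent copies $(Y_{i,1},\dots,Y_{i,N})$ of
$$Y_k=X+\epsilon_k,\qquad k=1,\dots,N,$$
where $N\ge2$ is fixed. Put $Z_0=-X$ and $Z_k=\epsilon_k$ for $k\ge1$. Let $\varphi_k$ be the characteristic function of $Z_k$, and $f_k$ its density when one exists. Thus $f_X(x)=f_0(-x)$. Fix a constant $L\ge1$.

**Assumption M.** *$Z_0,\dots,Z_N$ are independent, and $E[\epsilon_k]=0$ for $k\geq 1$. For every $k$, $E[Z_k^2]\le L$ and $|\varphi_k(u)|\ge1/L$ for $|u|\le1$.*

The choice of the interval $[-1,1]$ only fixes the unit of measurement. For $s=(s_0,\dots,s_N)$ with $\sum_ks_k=0$, we have
$$\psi(s):=E\Big[\exp\Big(\mathrm i\sum_{k=1}^Ns_kY_k\Big)\Big]=\prod_{k=0}^N\varphi_k(s_k).\tag{1}$$
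Let $\hat\psi$ be the sample counterpart of $\psi$.

We first define the estimator. For $|t|\le1$, take the LV estimators
$$\check\varphi_X(t)=\exp\int_0^t\frac{\sum_i\mathrm iY_{i,1}e^{\mathrm iuY_{i,2}}}{\sum_ie^{\mathrm iuY_{i,2}}}\,du,\qquad \check\varphi_0(t)=\check\varphi_X(-t),\qquad \check\varphi_k(t)=\frac{\sum_ie^{\mathrm itY_{i,k}}}{n\,\check\varphi_X(t)}\quad(k\ge1).$$
Let $\mathbb T=n^{-1}\mathbb Z\cap[-\sqrt n,\sqrt n]$. For $t\in\mathbb T$, a *tree for $(k,t)$* is a finite object of one of two kinds.

* A *leaf*, allowed only if $|t|\le1$. Its value is $\varphi_k(t)$ and its cost is $1$.
* A *node* $s\in\mathbb T^{N+1}$ with $\sum_ls_l=0$ and $s_k=t$, together with one tree for each $(l,s_l)$, $l\ne k$. Its value is $\psi(s)$ divided by the product of the values of these subtrees. Its cost is $1/|\psi(s)|$ plus the sum of their costs.

By (1) and induction, a tree of finite cost has value $\varphi_k(t)\neq0$. Define the empirical value and the empirical cost by replacing $\psi$ with $\hat\psi$, and the leaf values with $\check\varphi_k(t)$. Set
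$$\delta_n=n^{-1/2}\log n .$$
Choose a tree for $(k,t)$ of least empirical cost, breaking ties by a fixed rule. Let $\hat\varphi_k(t)$ be its empirical value if its empirical cost is at most $2/\delta_n$, and let $\hat\varphi_k(t)=0$ otherwise. Undefined expressions are set to zero. The minimization is a shortest-derivation problem, which the algorithm of Knuth (1977) solves in time polynomial in $n$.

Extend $\hat\varphi_k$ to $[-\sqrt n,\sqrt n]$ by rounding the argument toward zero to a point of $\mathbb T$, and set it to zero elsewhere. Finally, let
$$\hat f_k(x)=\frac1{2\pi}\operatorname{Re}\int e^{-\mathrm iux}\hat\varphi_k(u)\,du .$$

We next describe the classes of distributions. An *envelope* is a function $(1+|u|)^{\beta}e^{-A(u)}$. It is *ordinary smooth* if $A\equiv0$ and $\beta<-1$. It is *super smooth* if $A(u)=|u|^{\rho}/\mu$ with $\rho,\mu>0$ and $\beta\in\mathbb R$. Fix a target index $j\in\{0,\dots,N\}$, a super smooth envelope $M(u)=(1+|u|)^\beta e^{-U(u)}$, and a set of indices $\mathcal K$. For $k\in\mathcal K$, fix an envelope $m_k(u)=(1+|u|)^{\beta_k}e^{-A_k(u)}$ of either type.

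**Assumption SS.** *$|\varphi_j(u)|\le LM(u)$ for all $u$.*

**Assumption Z.** *For all $k\in\mathcal K$, $R\ge1$ and $\eta\in(0,1)$,*
$$\operatorname{Leb}\{|u|\le R:\ |\varphi_k(u)|<\eta\,m_k(u)\}\le LR^L\eta^{1/L}.$$

A pointwise bound $|\varphi_k|\ge c\,m_k$ implies Assumption Z for large $L$. The assumption also admits characteristic functions with infinitely many zeros, such as $e^{-u^2/2}\sin(u)/u$. We study two classes of models satisfying Assumptions M, SS and Z.

* The class $\mathcal P$ has $\mathcal K=\{0,\dots,N\}$, with $m_j/M$ bounded.
* The class $\mathcal Q$ has $\mathcal K=\{0,\dots,N\}\setminus\{j\}$. Here $\varphi_j$ has no lower bound outside $[-1,1]$.

A *split of $t\ge0$ over a set $I$* is a vector $(x_k)_{k\in I}$ of nonnegative numbers with sum $t$. For $k\in\mathcal K$, define
$$\ell_k(t)=A_k(t)+\min_{x}\sum_{l\in\mathcal K\setminus\{k\}}A_l(x_l),$$
where $x$ ranges over the splits of $t$ over $\mathcal K\setminus\{k\}$. Then define
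$$\Lambda(t)=\min_x\ \max\Big\{U(t)+\sum_{k\ne j}A_k(x_k),\ \ \max_{k\ne j}\ell_k(x_k)\Big\},\tag{2}$$
where $x$ ranges over the splits of $t$ over $\{k:k\neq j\}$. The first entry of the maximum measures the difficulty of estimating $\psi$ at the chosen split. The second measures the difficulty of learning the other factors in (1) at that split. The rate is
$$r_n=\sup_{t\ge0}\ e^{-U(t)}\min\{1,\ n^{-1/2}e^{\Lambda(t)}\}.\tag{3}$$
Note that $r_n\ge n^{-1/2}$. Constants $c,C>0$ depend only on $N$, $L$ and the envelopes, and $\|\cdot\|_\infty$ is the supremum norm on $\mathbb R$.

**Theorem 1.** *[Upper bound] Let $\mathcal C$ be $\mathcal P$ or $\mathcal Q$, with the corresponding $r_n$. For some $C$,*
$$\sup_{P\in\mathcal C}P\Big(\|\hat\varphi_j-\varphi_j\|_\infty+\|\hat f_j-f_j\|_\infty>(\log n)^Cr_n\Big)\to0 .$$

The estimator does not use $L$, the envelopes or the class, so it adapts to all of them. The next three results show that its rate for the density is essentially the best possible. In them, $L$ is at least a constant depending on $N$ and the envelopes, and infima are over all estimators $\tilde f$.

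**Theorem 2.** *[Lower bound over $\mathcal P$] For some $C$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal P}P\Big(\|\tilde f-f_j\|_\infty\ge(\log n)^{-C}r_n\Big)\ge\frac16 .\tag{4}$$

**Theorem 3.** *[Matching envelopes] Consider $\mathcal P$ with $m_j=M$. Then $\Lambda=\ell_j$ and*
$$r_n=e^{-U(T_n)},\qquad\text{where }\ \ell_j(T_n)=\tfrac12\log n .$$
*The bound (4) holds on the subclass where $m_k/L\le|\varphi_k|\le Lm_k$ for all $k$ and all moments of order less than $3$ are finite. On this subclass it remains true in each of the following situations:*

*(a) the estimator is told the laws of all $Z_k$ with $k\ne j$;*

*(b) $m_1=\dots=m_N$ and the errors are required to be identically distributed.*

**Theorem 4.** *[Lower bound over $\mathcal Q$] For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{P\in\mathcal Q}P\Big(\|\tilde f-f_j\|_\infty\ge r_n^{1+\varepsilon}\Big)\ge\frac16 .$$
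*If $j=0$ and $m_1=\dots=m_N$, then this bound and (4) also hold when the errors are required to be identically distributed.*

### 2.1. Remarks on Theorems 1–4

In these remarks, rates are stated up to powers of $\log n$, except that for $\mathcal Q$ only the exponent is claimed to be exact.

**Remark 1** (Comparison with KO)**.** Every model satisfying the assumptions of KO's Theorem 2, 3 or 4 belongs, for some $L$, to the subclass in Theorem 3(b) apart from its moment restriction. Theorem 1 therefore applies to it, with $N=2$ and any super smooth component as the target. Moreover, the models used to prove Theorem 3 satisfy KO's assumptions. Suppose both densities are super smooth, and use KO's notation. The minimax rate for $f_X$ is $\exp(-T^{\rho_x}/\mu_x)$, where
$$\frac{T^{\rho_x}}{\mu_x}+\min\{1,2^{1-\rho_\epsilon}\}\frac{T^{\rho_\epsilon}}{\mu_\epsilon}=\frac12\log n .$$
The minimax rate for $f_\epsilon$ is $\exp(-T^{\rho_\epsilon}/\mu_\epsilon)$, where
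$$\frac{T^{\rho_\epsilon}}{\mu_\epsilon}+\min_{0\le x\le T}\Big\{\frac{x^{\rho_x}}{\mu_x}+\frac{(T-x)^{\rho_\epsilon}}{\mu_\epsilon}\Big\}=\frac12\log n .$$
In the two mixed cases, the super smooth density is estimated at the rate $n^{-1/2}$. For that density, KO's Theorems 3 and 4 give at best $n^{-1/6}$.

**Remark 2** (Normal-type tails)**.** If $U$ and all the $A_k$ are multiples of the same power $|u|^\rho$, then $\Lambda$ is homogeneous and
$$r_n=n^{-\gamma},\qquad\gamma=\frac{U(1)}{2\Lambda(1)} .$$
For $A_k(u)=\sigma_k^2u^2/2$ and matching envelopes, this gives
$$\gamma=\frac12\Big(1-\frac{\sigma_j^{-2}}{\sum_{k=0}^N\sigma_k^{-2}}\Big).\tag{5}$$
With $N=2$ and equal variances, both $f_X$ and $f_\epsilon$ have the rate $n^{-1/3}$. KO's Theorem 2 gives at best $n^{-1/10}$ and $n^{-1/12}$. By our reading of the constants in their online appendix, the bounds of Chen and Zhang (2025) give $n^{-1/6}$. Even dividing the empirical characteristic function of one measurement by the true $\varphi_\epsilon$ gives only $n^{-1/4}$.

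**Remark 3** (The cost of unknown errors)**.** Consider $\mathcal Q$ with $j=0$ and $N=2$. If the error laws were known, one could divide $\hat\psi$ by them. The error would then be only the first term in (10) below, and the rate of Theorem 3 would be attained. With unknown errors this can fail.

Let $U(u)=\sigma_0^2u^2/2$ and $A_k(u)=\sigma_k^2u^2/2$, with $\sigma_1\le\sigma_2$, and put $S=\sigma_1^2+\sigma_2^2$. Then
$$2\Lambda(1)=\min_{0\le x\le1}\max\big\{\sigma_0^2+\sigma_1^2x^2+\sigma_2^2(1-x)^2,\ \ S\max\{x,1-x\}^2\big\}.$$
The minimum is attained in $[1/2,\sigma_2^2/S]$, where the first entry decreases and the second increases. For $x\geq 1/2$ the entries are equal only at $x=(\sigma_0^2+\sigma_2^2)/(2\sigma_2^2)$. Hence the exponent (5) is attainable if and only if $\sigma_0^2S\ge\sigma_2^2(\sigma_2^2-\sigma_1^2)$. Otherwise the minimax exponent is
$$\gamma=\frac{2\sigma_0^2\sigma_2^4}{S(\sigma_0^2+\sigma_2^2)^2}.$$
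For variances $(1,1,9)$ it equals $0.162$, against $5/19\approx0.263$ with known errors.

A loss also occurs with identically distributed errors. Let $U(u)=a|u|^\rho$ and $A_1(u)=A_2(u)=b|u|^\rho$. The known-error split is $(t/2,t/2)$ if $\rho\geq1$. If $\rho<1$, it is $(t,0)$ or $(0,t)$. Substituting in (2) shows that the known-error exponent is attainable if and only if $\rho\ge1$ or $a\ge b$.

### 2.2. Oracle inequality for the estimated characteristic functions

Let $D_k(t)\in[1,\infty]$ be the least true cost of a tree for $(k,t)$. It is even in $t$. The following inequality needs no smoothness and no restriction on zeros outside $[-1,1]$. It is proved in Appendix D.

**Lemma 1.** *Under Assumption M and for large $n$, with probability at least $1-C/\log n$,*
$$|\hat\varphi_k(t)-\varphi_k(t)|\le|\varphi_k(t)|\min\{1,\ \delta_nD_k(t)\}\qquad\text{for all }k\text{ and all }t\in\mathbb T .$$

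It therefore suffices to exhibit one cheap tree. The basic example is a chain. Take distinct indices $k,l,h$ and $u\in\mathbb T$ with $u>1$. The node with $s_l=u$, $s_k=1-u$, $s_h=-1$ and all other coordinates zero gives
$$D_l(u)\le\frac{L}{|\varphi_l(u)||\varphi_k(u-1)|}+D_k(u-1)+N-1 .\tag{6}$$
This can be iterated with $k$ and $l$ interchanged until a leaf is reached.

**Remark 4** (Ordinary smooth targets)**.** Suppose Assumption M holds, and for two indices $l\neq k$ the functions $|\varphi_l|$ and $|\varphi_k|$ are of exact order $(1+|u|)^{-b_l}$ and $(1+|u|)^{-b_k}$, with $b_l,b_k>1$. Then (6) gives $D_l(t)\le C(1+|t|)^{b_l+b_k+1}$. Integrating the bound of Lemma 1 yields
$$\|\hat f_l-f_l\|_\infty=O_p\big(\delta_n^{(b_l-1)/(b_l+b_k+1)}\big).$$
This improves both density rates in KO's Theorem 1 and the logarithmic rate for $f_\epsilon$ in their Theorem 4. We do not claim that it is optimal.

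## 3. Concluding remarks

For a super smooth target, formulas (2) and (3) give the minimax uniform rate. The result is exact up to powers of $\log n$ over $\mathcal P$, and up to a factor $r_n^{o(1)}$ over $\mathcal Q$. We leave three questions open.

**(i)** We have not determined the powers of $\log n$.

**(ii)** Our lower bounds do not cover ordinary smooth targets.

**(iii)** When the target is an error density and its envelopes do not match, our lower bounds use errors with different laws. Knowing that the laws coincide may permit a faster rate in that case.

## Appendix A. Proof of Theorem 1

Throughout the appendices $n$ is large. We write $a\lesssim b$ if $a\le(\log n)^Cb$.

We use the following choice of a step size. Given $1\le R\lesssim1$, take $w=(\log n)^{-K_0}$, with $K_0$ so large that $2Nw\le1/2$ and
$$|A(u)-A(u')|\le1\quad\text{for }A\in\{U\}\cup\{A_k\},\ \ |u|,|u'|\le R+1,\ \ |u-u'|\le2Nw.\tag{7}$$
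This is possible because these functions are Hölder continuous on $[-R-1,R+1]$, with constants polynomial in $R$. Each $\ell_k$ is nondecreasing. On $[0,R+1]$ it increases by at most $2$ over a step of length $2Nw$, as one sees by adding the step to one part of an optimal split.

Define $R_0>0$ by $U(R_0)=\log n$, and take $R=R_0+1$. Lemma 2 in Appendix C defines *regular* points of $\mathbb T$. Regularity is preserved by sign changes and integer shifts. Its definition implies that, for regular $u$ with $|u|\le R$ and for $k\in\mathcal K$,
$$A_k(u)\le\tfrac23\log n\quad\Longrightarrow\quad 1/|\varphi_k(u)|\lesssim e^{A_k(u)} .\tag{8}$$

### A.1. Cost of a chain

Let $k,l\in\mathcal K$ be distinct. Let $u$ be regular, with $|u|\le R$ and $A_k(u),A_l(u)\le\frac23\log n$. Iterate (6) at most $R$ times. Every frequency encountered in the denominators is regular and at most $|u|$ in absolute value. Hence (8) gives
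$$D_l(u)\lesssim e^{A_k(u)+A_l(u)} .\tag{9}$$

### A.2. Cost of the other components

Let $k\ne j$. Let $y$ be regular, with $0\le y\le R_0+\frac12$ and $\ell_k(y)\le\frac12\log n+2$. We claim that
$$D_k(y)\lesssim e^{\ell_k(y)}.$$

Take a split of $y$ over $\mathcal K\setminus\{k\}$ that attains $\ell_k(y)$. If it has at least two parts, use Lemma 2 to move them by at most $2Nw$ to regular points $z_l$ with sum $y$. If it has one part, that part is $y$, which is already regular. Form the node with $s_k=y$ and $s_l=-z_l$, setting $s_j=0$ if $j\notin\mathcal K$.

By (7) and (8), $1/|\psi(s)|\lesssim e^{\ell_k(y)}$. Since $|z_l|\le y+2Nw$, (7) also gives
$$A_k(z_l)+A_l(z_l)\le\ell_k(y)+2 .$$
Thus $D_l(z_l)\lesssim e^{\ell_k(y)}$ by (9). Adding the costs proves the claim.

### A.3. Proof for $\hat\varphi_j$ and $\hat f_j$

Work on the event of Lemma 1, and let $t\in\mathbb T\cap[0,R_0]$. Negative $t$ are treated in the same way. If $\Lambda(t)\ge\frac12\log n$, then
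$$|\hat\varphi_j(t)-\varphi_j(t)|\le LM(t)\lesssim e^{-U(t)}\le r_n .$$
If $\varphi_j(t)=0$, the error is zero.

In the remaining case, take a split $x$ attaining (2). By Lemma 2, move it to regular points $y_k$ with sum $t$. Then $A_k(y_k)\le A_k(x_k)+1$ and $\ell_k(|y_k|)\le\ell_k(x_k)+2$. Use the node with $s_j=t$ and $s_k=-y_k$. Lemma 1, (8) and Section A.2 give
$$\begin{aligned}|\hat\varphi_j(t)-\varphi_j(t)|&\le\frac{\delta_n}{\prod_{k\ne j}|\varphi_k(y_k)|}+\delta_nLM(t)\sum_{k\ne j}D_k(y_k)\\&\lesssim n^{-1/2}\Big(e^{\sum_{k\neq j}A_k(x_k)}+e^{\max_{k\neq j}\ell_k(x_k)-U(t)}\Big)\le2n^{-1/2}e^{\Lambda(t)-U(t)}\le2r_n .\end{aligned}\tag{10}$$

The function $\varphi_j$ is $\sqrt L$-Lipschitz, so rounding the argument adds at most $C/n$. Hence $|\hat\varphi_j-\varphi_j|\lesssim r_n$ on $[-R_0,R_0]$. For $|u|>R_0$, Lemma 1 gives
$$|\hat\varphi_j(u)-\varphi_j(u)|\le LM(u)+Cn^{-1}\mathbb I\{|u|\le\sqrt n\}.$$
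The supremum and the integral of $M$ over $|u|>R_0$ are both $\lesssim n^{-1}$. Since $r_n\ge n^{-1/2}$ and $R_0\lesssim1$, the supremum and the integral of $|\hat\varphi_j-\varphi_j|$ over $\mathbb R$ are both $\lesssim r_n$. Fourier inversion completes the proof. $\square$

## Appendix B. Proofs of the lower bounds

Put $d=2N+2$. Let $g_0,\dots,g_N$ be the characteristic functions constructed in Lemma 3. Fix smooth functions $\chi,H:\mathbb R\to[0,1]$ such that $\chi\not\equiv0$ is supported in $[0,1]$, $H=0$ on $(-\infty,0]$, and $H=1$ on $[1,\infty)$.

### B.1. Proof of Theorem 2

*Choice of a frequency.* The function $\Lambda$ is continuous and nondecreasing, with $\Lambda(0)=0$ and $\Lambda\ge U$. Choose $T_n$ with $\Lambda(T_n)=\frac12\log n$, so that $T_n\lesssim1$. Fix $t_*>d+1$ with $U(t_*)>1+\max_k\ell_k(d+1)$.

The expression in (3) is decreasing on $[T_n,\infty)$. On $[0,t_*]$ it is at most a constant times its value at $t_*$. Hence there is $t\in[t_*,T_n]$ such that, with $\lambda=\Lambda(t)$,
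$$n^{-1/2}e^{\lambda-U(t)}\ge c\,r_n,\qquad1\le\lambda\le\tfrac12\log n .\tag{11}$$

For $k\ne j$, let $t_k=\inf\{x\geq 0:\ell_k(x)\ge\lambda\}$. Then $t_k>d+1$. If $\ell_k\equiv0$, then $t_k=\infty$. Otherwise $\ell_k$ grows at least like a positive power, so $t_k\lesssim1$ and $\ell_k(t_k)=\lambda$. Take $R\lesssim1$ larger than $T_n$ and all finite $t_k$, and choose $w$ as in (7).

*The two models.* With $K$ to be chosen, put
$$\xi=(\log n)^{-K}n^{-1/2}e^\lambda,\qquad b(u)=w^dM(t)\,\chi\Big(\frac{|u|-t}{w}\Big),\qquad\theta_k(u)=\xi\operatorname{sgn}(u)\,H\Big(\frac{|u|-t_k+w}{w}\Big),$$
where $\theta_k\equiv0$ if $t_k=\infty$. Define
$$\varphi_j^0=g_j+b,\qquad\varphi_j^1=g_j+b\,e^{\mathrm i\xi\operatorname{sgn}(\cdot)},\qquad\varphi_k^0=g_k,\qquad\varphi_k^1=g_ke^{\mathrm i\theta_k}\quad(k\ne j).$$

All the perturbations of the $g_k$ vanish on $[-d,d]$. Their derivatives of order at most $d$ have $L_1$ norm $O(w+\xi w^{-d})$, which tends to zero for large $K$. By Lemma 3, they define densities with mean zero and bounded variance.

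For $k\neq j$, the modulus of $g_k$ is unchanged. Since $0<\xi\le1$ and $b\ge0$, both versions of $\varphi_j$ have modulus between $g_j$ and $g_j+b$. Also $g_j+b\le CM$, by (7) and the boundedness of $m_j/M$. Thus both models belong to $\mathcal P$ when $L$ is large.

*Separation.* We have
$$f_j^1(x)-f_j^0(x)=\frac1\pi\operatorname{Re}\Big[(e^{\mathrm i\xi}-1)\int_t^{t+w}b(u)e^{-\mathrm iux}du\Big].$$
Choose $x\in[0,2\pi/t]$ such that $(e^{\mathrm i\xi}-1)e^{-\mathrm itx}$ is positive. On the range of integration $|(u-t)x|\le\pi/3$. By (11),
$$\|f_j^1-f_j^0\|_\infty\ge c\,\xi w^{d+1}M(t)\ge(\log n)^{-K-C}r_n .\tag{12}$$

*Where the joint characteristic functions differ.* Let $\Theta(s)=\sum_{k\ne j}\theta_k(s_k)$. Then $\psi^1-\psi^0=\Delta_1+\Delta_2$, where
$$\Delta_1=\big(e^{\mathrm i\Theta}-1\big)\prod_{k=0}^Ng_k(s_k),\qquad\Delta_2=\big(e^{\mathrm i\Theta+\mathrm i\xi\operatorname{sgn}(s_j)}-1\big)\,b(s_j)\prod_{k\ne j}g_k(s_k).$$
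Set
$$W_1(s)=\sum_{k=0}^NA_k(s_k),\qquad W_2(s)=U(t)+\sum_{k\ne j}A_k(s_k).$$
We claim that
$$W_a\ge\lambda-2\quad\text{on the support of }\Delta_a,\qquad a=1,2.\tag{13}$$

If $\Delta_1(s)\ne0$, then $|s_k|\ge t_k-w$ for some $k\ne j$. Since $\sum_{l\ne k}|s_l|\ge|s_k|$, we get $W_1\ge\ell_k(t_k-w)\ge\lambda-2$.

For $\Delta_2$, suppose that $b(s_j)\ne0$ and $W_2(s)<\lambda-2$. We show that $\Delta_2(s)=0$. By symmetry, assume $s_j<0$, so that $\sum_{k\ne j}s_k\ge t$. Shrinking the positive parts of the $s_k$ gives a split $x$ of $t$ with $x_k\le\max\{s_k,0\}$. The first entry in (2) is less than $\lambda$ at this split, so the second is at least $\lambda$. Therefore $s_k\ge t_k$ for some $k\ne j$, and $\theta_k(s_k)=\xi$.

Suppose that another index $l\notin\{j,k\}$ had $|s_l|\ge t_l-w$. With $v=\min\{t_k,t_l\}-w$, we would have
$$W_2\ge A_k(v)+A_l(v)\ge\max\{\ell_k(v),\ell_l(v)\}\ge\lambda-2,$$
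a contradiction. Thus $\theta_l(s_l)=0$ for every such $l$. It follows that $\Theta=\xi$, which cancels $\xi\operatorname{sgn}(s_j)=-\xi$. Hence $\Delta_2(s)=0$, and (13) is proved.

*The $\chi^2$ bound.* Regard $s_1,\dots,s_N$ as free coordinates, and let $\mathcal D=\prod_{k=1}^N(1-\partial^2/\partial s_k^2)$. This operator differentiates the factor with index $0$ at most $2N$ times, and every other factor at most twice. Put $\omega_k(u)=(1+|u|)^{\kappa_k+\beta_k}$, with $\kappa_k$ as in Lemma 3. That lemma and Leibniz's rule give
$$|\mathcal D\Delta_1|\le C\xi w^{-2N}e^{-W_1}\prod_{k=0}^N\omega_k(s_k),\qquad|\mathcal D\Delta_2|\le C\xi w^{-2N}(1+t)^\beta e^{-W_2}\prod_{k\ne j}\omega_k(s_k).$$
By (13), $e^{-2W_a}\le Ce^{-2\lambda}e^{-2W_a/\lambda}$ on the support of $\Delta_a$.

Integrate in the variables $(s_k)_{k\ne j}$; this change of variables has unit Jacobian. For each $k\neq j$,
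$$\int\omega_k(u)^2e^{-2A_k(u)/\lambda}du\le C\lambda^C .$$
In the ordinary smooth case this holds because $\kappa_k=0$ and $\beta_k<-1$. Since $m_j/M$ is bounded, $m_j$ is super smooth, so also $\sup_u\omega_j(u)^2e^{-2A_j(u)/\lambda}\le C\lambda^C$. Therefore
$$\int|\mathcal D(\psi^1-\psi^0)|^2\le(\log n)^C\xi^2e^{-2\lambda}=(\log n)^{C-2K}n^{-1},\tag{14}$$
where $C$ does not depend on $K$. For large $K$, Lemma 4 and (12) give (4). $\square$

### B.2. Proof of Theorem 3

Here $U=A_j$, so the first entry in (2) shows that $\Lambda\ge\ell_j$. For every split $x$ of $t$ and every $k\ne j$,
$$\ell_k(x_k)\le A_k(x_k)+A_j(x_k)\le U(t)+\sum_{l\ne j}A_l(x_l).$$
Hence $\Lambda=\ell_j$. Since $\ell_j-U$ is nondecreasing, the supremum in (3) is attained at $T_n$.

Take $t=T_n$, and define $\lambda,w,\xi,b$ as in Section B.1. Let $J=\{1,\dots,N\}$ in situation (b) with $j\ge1$, and $J=\{j\}$ otherwise. The first model has $\varphi_k^0=g_k$ for all $k$. The second has $\varphi_k^1=g_k+\xi b$ for $k\in J$, and $\varphi_k^1=g_k$ for $k\notin J$. By Lemma 3, both models lie in the stated subclass. They share the laws of $Z_k$, $k\neq j$, in situation (a), and each has identically distributed errors in situation (b).

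Evaluating the densities at $x=0$ gives (12). The difference $\psi^1-\psi^0$ is a finite sum of products, each containing a factor $\xi b(s_k)$ with $k\in J$. On the support of such a product, $W_1\ge\ell_k(t)=\lambda$. The derivatives of $b$ of order at most $d$ are bounded by $Cm_j$. So each product obeys the bound obtained for $\Delta_1$, and (14) holds. Lemma 4 completes the proof. $\square$

### B.3. Proof of Theorem 4

Choose $\rho'$ larger than every power appearing in $U$ and in the $A_k$, $k\ne j$. Let $\mathcal P'\subset\mathcal Q$ be the class $\mathcal P$ with $m_j(u)=\exp(-|u|^{\rho'})$. Mark its functions $\ell_k$, $\Lambda$ and its rate by primes. Fix $a>0$; the constants $C_a,c_a$ may depend on $a$.

Let $k\neq j$, and consider a split of $(1+a)x$ over $\{l:l\neq k\}$. Either the parts other than the $j$th sum to at least $x$, or the $j$th part is at least $ax$. In the latter case it contributes at least $(ax)^{\rho'}\ge\ell_k(x)-C_a$. In both cases we obtain $\ell_k'((1+a)x)\ge\ell_k(x)-C_a$. Rescaling the splits in (2) gives
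$$\Lambda'((1+a)t)\ge\Lambda(t)-C_a .$$
Let $\rho$ be the power in $U$. Evaluating (3) for $\mathcal P'$ at $(1+a)t$, and using that the minimum in (3) is at most one, we get
$$r_n'\ge c_a\,r_n^{(1+a)^\rho}.$$

Next, $r_n\le\exp(-c(\log n)^c)$. Indeed, the expression in (3) is at most $n^{-1/4}$ when $\Lambda(t)\le\frac14\log n$, and otherwise $t\ge c(\log n)^c$. Choose $a$ with $(1+a)^\rho<1+\varepsilon$. Then $(\log n)^{-C}r_n'\ge r_n^{1+\varepsilon}$ for large $n$, and Theorem 2 applied to $\mathcal P'$ gives the result.

Finally, if $j=0$ and $m_1=\dots=m_N$, then $g_k$, $t_k$ and $\theta_k$ in Section B.1 are the same for all $k\ge1$. Both models there have identically distributed errors. $\square$

## Appendix C. Lemmas

**Lemma 2.** *Let $R$ and $w$ be as in (7), and suppose Assumptions M and Z hold. Put $\eta=(\log n)^{-K_1}$ for a sufficiently large constant $K_1$. Call $u\in\mathbb T$ regular if*
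$$|\varphi_k(u+i)|\ge\eta\,m_k(u+i)-n^{-3/4}\quad\text{for all }k\in\mathcal K\text{ and all }i\in\mathbb Z\text{ with }|u+i|\le R .$$
*Let $t\in\mathbb T\cap[0,R]$, and let $(x_k)_{k\in I}$ be a split of $t$ with $2\le|I|\le N$. Then there are regular points $y_k$ with $\sum_{k\in I}y_k=t$ and $|y_k-x_k|\le2Nw$.*

*Proof.* Let $B$ be the set of real $u$ such that $|\varphi_k(u+i)|<2\eta\,m_k(u+i)$ for some $k\in\mathcal K$ and some integer $i$ with $|u+i|\le R+1$. This set has period one. By Assumption Z, its measure per period is at most
$$(N+1)L(R+1)^L(2\eta)^{1/L},$$
which is less than $w/N$ for large $K_1$.

First move the $x_k$ by at most $N/n$ to points of $\mathbb T$, keeping their sum. Next add $z\in[0,w]$ to all parts but one, and subtract $(|I|-1)z$ from the remaining part. For each part, the values of $z$ that place it in $B$ have measure less than $w/N$. So some $z$ places no part in $B$.

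Round this $z$ down to $n^{-1}\mathbb Z$, which moves each part by at most $N/n$. Under such a move, $\varphi_k$ changes by at most $C/n\le n^{-3/4}$, and $m_k$ changes by a factor of at most $2$ on $[-R-1,R+1]$. The resulting points are therefore regular. $\square$

**Lemma 3.** *Let $d_0=d=2N+2$, and $d_k=4$ for $k\ge1$. There are even characteristic functions $g_k$, each depending only on $m_k$, $d_k$ and $d$, with the following properties.*

*(a) $c\,m_k\le g_k\le Cm_k$. The function $g_k$ is $C^{d_k-2}$ on $\mathbb R$ and smooth on $|u|>d$. Its derivatives of order at most $d_k-2$ on $\mathbb R$, and of order at most $d$ on $|u|>d$, are bounded by $C(1+|u|)^{\kappa_k}m_k(u)$. Here $\kappa_k\ge0$ is a constant, equal to zero if $m_k$ is ordinary smooth.*

*(b) Let $\Delta$ be smooth, vanish on $[-1,1]$, and satisfy $\Delta(-u)=\overline{\Delta(u)}$. If $\max_{i\le d}\|\Delta^{(i)}\|_1$ is small enough, then $g_k+\Delta$ is the characteristic function of a density lying between $c(1+|x|)^{-d_k}$ and $C(1+|x|)^{-d_k}$. This density has mean zero and the same variance as the law of $g_k$.*

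*Proof.* Let $q_k$ be the convolution of the standard normal density with the density proportional to $(\sin x/x)^{d_k}$. It is even and of exact order $(1+|x|)^{-d_k}$. Its characteristic function $Q_k$ is a multiple of $e^{-u^2/2}$ times the $d_k$-fold convolution of the indicator of $[-1,1]$. So $Q_k$ is nonnegative, $C^{d_k-2}$, and supported in $[-d_k,d_k]$.

Let $G_k$ be smooth, even and positive, with $G_k(0)=1$ and $G_k=m_k$ on $|u|\ge1$. Its derivatives of order at most $d$ satisfy the bound in (a) and are integrable. Its inverse Fourier transform is therefore real, has integral one, and is $O((1+|x|)^{-d})$.

Put $g_k=(1-\tau)Q_k+\tau G_k$. For a small fixed $\tau>0$, the inverse Fourier transform of $g_k$ lies between $q_k/2$ and $2q_k$. This proves (a).

In (b), the inverse Fourier transform of $\Delta$ is real and is bounded by $C\max_{i\le d}\|\Delta^{(i)}\|_1(1+|x|)^{-d}$. Its moments of order $0$, $1$ and $2$ vanish because $\Delta$ vanishes near the origin. The claim follows. $\square$

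**Lemma 4.** *Consider two models whose component laws are as in Lemma 3(b), and suppose $\int|\mathcal D(\psi^1-\psi^0)|^2\le c/n$ for a small enough $c$. Then every estimator $\tilde f$ satisfies $\|\tilde f-f_j\|_\infty\ge\frac12\|f_j^1-f_j^0\|_\infty$ with probability at least $1/6$ under one of the two models.*

*Proof.* Let $p_0,p_1$ be the two densities of $(Y_1,\dots,Y_N)$. Restricting $X$ to $[-1,1]$ shows that $p_0(y)\ge c\prod_{k=1}^N(1+y_k^2)^{-2}$. By Plancherel's theorem,
$$\int\frac{(p_1-p_0)^2}{p_0}\le C\int\Big|(p_1-p_0)\prod_{k=1}^N(1+y_k^2)\Big|^2dy\le C\int|\mathcal D(\psi^1-\psi^0)|^2\le\frac1n .$$
The $\chi^2$ divergence between the laws of the two samples is then at most $e-1$. Their total variation distance is at most $\frac12\sqrt{e-1}<\frac23$. So the two error probabilities of any test sum to more than $1/3$. Apply this to the test that selects the density closer to $\tilde f$. $\square$

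## Appendix D. Proof of Lemma 1

Put $\nu=\delta_n/16$. There are at most $(3n^{3/2})^N$ nodes. By Hoeffding's inequality for the real and imaginary parts,
$$|\hat\psi(s)-\psi(s)|\le\nu\quad\text{at every node}\tag{15}$$
except with probability at most $4(3n^{3/2})^Ne^{-n\nu^2/4}=o(1/\log n)$.

For the leaves, let $a_k(u)=E[e^{\mathrm iuY_k}]$ and $h(u)=E[\mathrm iY_1e^{\mathrm iuY_2}]$, with sample counterparts $\hat a_k$ and $\hat h$. On $[-1,1]$ we have $|a_k|\ge L^{-2}$ and $|h|\le C$. Also $h/a_2=\varphi_X'/\varphi_X$ there, because $E[\epsilon_1]=0$. Define
$$V=\int_{-1}^1\Big(|\hat h-h|+\sum_{k=1}^N|\hat a_k'-a_k'|\Big)du .$$
The second moment bound gives $E[V]\le Cn^{-1/2}$. Since $\hat a_k(0)=a_k(0)$, we have $|\hat a_k-a_k|\le V$ on $[-1,1]$. When $V$ is small, it follows that $\int_{-1}^1|\hat h/\hat a_2-h/a_2|\le CV$, and then that $|\check\varphi_k/\varphi_k-1|\le CV$ on $[-1,1]$. By Markov's inequality,
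$$|\check\varphi_k(t)/\varphi_k(t)-1|\le\nu\quad\text{for all }k\text{ and all }|t|\le1\tag{16}$$
except with probability at most $C/\log n$. Assume (15) and (16) from now on.

Consider a tree for $(k,t)$ with true cost $D$ and empirical cost $\hat D\le2/\delta_n$. At each of its nodes $|\hat\psi|\ge\delta_n/2=8\nu$, so $|\psi|\ge|\hat\psi|/2$. Hence $D\le2\hat D$ and $\nu D\le1/4$. In particular, the true value of the tree is $\varphi_k(t)\neq0$.

The ratio of the empirical value to the true value is a product of factors $(1+z)^{\pm1}$, one for each node and each leaf. By (15) and (16), the numbers $|z|$ sum to at most $\nu D$. We have $|\log(1+z)|\le2|z|$ for $|z|\le1/2$, and $e^x-1\le2x$ for $0\le x\le1$. So the relative error of the empirical value is at most
$$e^{2\nu D}-1\le4\nu D\le\delta_n\hat D/2\le1 .\tag{17}$$
Thus $|\hat\varphi_k(t)-\varphi_k(t)|\le|\varphi_k(t)|$, whether the selected tree is used or the estimate is set to zero. This proves the lemma when $\delta_nD_k(t)>1$.

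If $\delta_nD_k(t)\le1$, a tree of least true cost has $|\psi|\ge\delta_n$ at every node. By (15), its empirical cost is at most $2D_k(t)\le2/\delta_n$. The selected tree therefore has $\hat D\le2D_k(t)$ and is used. By (17), its relative error is at most $\delta_nD_k(t)$. $\square$
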